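# No Rate of Strong Mixing Suffices for Black-Box Debiasing in Weighted-Average Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the $\beta$-mixing condition behind the weighted-average quantile regression estimator of Chetverikov, Liu, and Tsyvinski can be replaced by strong mixing. It cannot, for any non-constant weighting function of bounded variation and any positive bounds on the mixing coefficients. We construct stationary $\rho$-mixing series, and adversarial first-step learners of uniform accuracy $\delta$, for which the sample-split estimator has bias of order $\delta$ instead of $\delta^2$. We then prove that no procedure using the learner as a black box does better in the worst case, even if it refits the learner on every subsample of two or more observations. The minimax rate is $\delta$, the rate of the plug-in estimator. Finally, for bounded data with regular conditional densities, geometric $\rho$-mixing, and $\delta=T^{-\kappa}$ with $1/4<\kappa<1/2$, we show that sample splitting is valid for fits described by $T^\eta$ bits if $\eta<1/2+\kappa$ and can fail if $\eta>1/2+\kappa$.

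## 1. Introduction

Sample splitting lets an econometrician use a machine learning method while knowing nothing about it except its accuracy. Chetverikov, Liu, and Tsyvinski (2022, henceforth ChLT) carry this idea to time series in the *weighted-average quantile regression*
$$
\int_0^1 q_{Y|X}(u)\psi(u)\,du=X'\beta, \tag{1}
$$
where $q_{Y|X}$ is the conditional quantile function and $\psi$ is a known weighting function. Expected shortfall, inequality, and trimmed-mean regressions are special cases. ChLT fit the conditional distribution function $F$ on the first part of a sample of size $T$ and run a debiased least squares regression on the second. Their Theorem 5.1 gives $\sqrt T$-asymptotic normality for every learner with error $o(T^{-1/4})$, provided the $\beta$-mixing coefficients are summable.

Much of time series econometrics needs only strong mixing, and $\beta$-mixing may look like a convenience of proof. We show that it is not. We work with $\rho$-mixing, which implies strong mixing, and obtain three results for non-constant $\psi$ of bounded variation.

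First, fix any distribution of $(X,Y)$ satisfying (1) with bounded, atomless covariates and regular conditional densities. We construct a stationary series with this marginal, mixing at any prescribed positive rate, on which a learner with error $\delta_T$ biases the estimator by an amount of order $\delta_T$. Thus even $\delta_T=T^{-0.49}$ is not enough. Buffers and cross-fitting do not remove the bias.

Second, the failure is not specific to this estimator. Give a procedure the whole sample and the learner's fit on every subsample of two or more observations. Its worst-case error is still of order $\delta_T$, although (1) holds exactly. Since the plug-in estimator attains this order, black-box debiasing has no worst-case value in this class.

Third, under geometric mixing we find how complex a fit must be to cause the failure. If its error is $T^{-\kappa}$ with $1/4<\kappa<1/2$, the critical description length is $T^{1/2+\kappa}$ bits, up to an arbitrarily small change in the exponent.

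Our learners are built to be harmful. The results delimit what follows from an accuracy guarantee alone, which is all that ChLT assume about the first step. They do not assert that a particular method, such as a random forest, fails.

### Related Literature

Lunde (2019) justifies sample splitting under $\beta$-mixing and, for Lipschitz statistics, under $\tau$-dependence. Semenova, Goldman, Chernozhukov, and Taddy (2023) cross-fit while leaving out neighboring blocks. Koukorinis and Silva (2026) and Quaini (2026) combine buffers with $\beta$-mixing. The closest positive result is that of Ballinari and Wehrli (2026) for impulse responses. Alongside a strong mixing rate and an exogeneity condition, they need the $\beta$-mixing coefficients to tend to zero, at no particular speed. These papers give sufficient conditions. We know of no earlier lower bound showing that arbitrarily fast strong mixing is insufficient for debiasing.

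Our minimax formulation extends the structure-agnostic framework of Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2024); see Gu (2026) and Hu and Simchi-Levi (2026) for recent refinements. That framework assumes independent data, and the unavoidable remainder is of second order in the learner's error. Here it is of first order.

Several ingredients are borrowed. It is well known that $\rho$-mixing does not imply $\beta$-mixing, and Bradley (1986) constructs a $\rho$-mixing sequence that is bilaterally deterministic. Assembling such examples from independent components through the theorem of Csáki and Fischer (1963) is a standard technique; see Bradley (2005). Our first learner reproduces out of sample the contrived overfitting with which Chernozhukov et al. (2018) motivate splitting. Our third result uses the inner-product extractor of Chor and Goldreich (1988) and a description-length argument in the spirit of Dwork et al. (2015).

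### Outline of the Paper

Section 2 recalls the estimator and states our assumptions. Section 3 explains the construction behind the first two results. Section 4 contains the main theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2. Estimation Framework

Let $D_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary. For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$, and set
$$
\rho_j=\rho\big(\sigma(D_t:t\le0),\ \sigma(D_t:t\ge j)\big).
$$
The strong mixing coefficients satisfy $\alpha_j\le\rho_j/4$, so all our negative results apply to strong mixing. Throughout, $r=(r_j)_{j\ge1}$ is an arbitrary sequence of positive numbers.

**Assumption 2.1.** *The function $\psi$ has bounded variation and is not almost everywhere constant.*

If $\psi$ is constant, (1) is a mean regression and no first step is needed. The assumption covers the risk, wage, inequality, and robust regressions of ChLT.

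**Assumption 2.2.** *(i) The vector $X$ is bounded, has first component one, and has an atomless distribution, and $\mathrm E[XX']$ is positive definite. (ii) The outcome $Y$ lies in $[0,1]$, and its conditional density is continuous in $y\in[0,1]$ with $c\le f(y|x)\le1/c$ for some $c>0$. (iii) Model (1) holds.*

We use this restrictive setting so that our negative results cannot be attributed to heavy tails, small densities, or misspecification.

Write $\Psi(v)=\int_0^v\psi(u)\,du$. For a distribution function $G$ on $[0,1]$, define
$$
h(G)=\int_0^1G^{-1}(u)\psi(u)\,du=\int_0^1\{\Psi(1)-\Psi(G(s))\}\,ds,
$$
$$
R(G,y)=h(G)+\int_0^1\big(G(s)-\mathbb I\{y\le s\}\big)\psi(G(s))\,ds.
$$
A *fit* $\widehat F$ is a conditional distribution function on $[0,1]$. Its error is
$$
\|\widehat F-F\|=\sup_x\Big\{\sup_s|\widehat F(s|x)-F(s|x)|+\int_0^1|\widehat F(s|x)-F(s|x)|\,ds\Big\}.
$$
Let $T=T_1+T_2$, with both parts of order $T$. The ChLT estimator $\widehat\beta$ computes $\widehat F$ from $D_1,\dots,D_{T_1}$ and regresses $\widehat R_t=R(\widehat F(\cdot|X_t),Y_t)$ on $X_t$ over $T_1<t\le T$. The oracle estimator $\widehat\beta^o$ uses $R_t=R(F(\cdot|X_t),Y_t)$ instead. We have $R_t=X_t'\beta+e_t$ with $\mathrm E[e_t|X_t]=0$.

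## 3. Motivation for the Construction

As in ChLT, $\widehat R_t-R_t=r_{t1}+r_{t2}$, where, with $F$ and $\widehat F$ evaluated at $(s|X_t)$,
$$
\begin{aligned}
r_{t1}&=\int_0^1\{\Psi(F)-\Psi(\widehat F)+(\widehat F-F)\psi(\widehat F)\}\,ds,\\
r_{t2}&=\int_0^1(F-\mathbb I\{Y_t\le s\})\{\psi(\widehat F)-\psi(F)\}\,ds.
\end{aligned} \tag{2}
$$
The first term is of second order in the error of the fit. The second is of first order, but it has mean zero if the fit is independent of $D_t$. To bias the estimator, the training data must therefore help predict $Y_t$ once $X_t$ is given. The following theorem shows that no positive rate of $\rho$-mixing prevents this.

**Theorem 3.1.** *For every positive sequence $r$ and every atomless distribution $P_X$ on $\mathbb R^d$, there are a strictly stationary series $(X_t,\varepsilon_t)$ and a Borel function $\pi$ with values $\pm1$ such that:*

1. *the series satisfies $\rho_j\le r_j$ for all $j\ge1$;*
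2. *$X_t\sim P_X$, and $\varepsilon_t$ is a fair sign independent of $X_t$;*
3. *almost surely, $\varepsilon_t=\pi(X_u,X_t)$ for all $u\ne t$.*

Thus $X_t$ alone says nothing about the shock $\varepsilon_t$, but it determines the shock together with any one other covariate, however distant.

To see the idea, consider a *channel* consisting of independent fair signs. When the $2k$ signs surrounding date $t$ happen to agree, raise a flag at $t$ with a very small probability. A raised flag is informative about the surrounding signs, but the signs give almost no reason to expect a flag. The maximal correlation across any date is therefore small.

Now run infinitely many independent channels. At every date some channel has a flag whose surrounding signs equal $\varepsilon_t$. The covariate $X_t$ records the address of that channel and the current sign of every channel. Any $X_u$ within distance $k$ then stores $\varepsilon_t$ at that address. Maximal correlation does not accumulate over independent channels, whereas total variation does. This separates the two notions of mixing.

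## 4. Asymptotic Theory

Our first theorem concerns the ChLT estimator itself.

**Theorem 4.1.** *Let $\psi$ and the distribution of $(X,Y)$ satisfy Assumptions 2.1 and 2.2. For every positive sequence $r$, there are a strictly stationary series with this marginal distribution and $\rho_j\le r_j$, and a vector $b\ne0$, with the following properties.*

*(i) $T_2^{-1/2}\sum_{t=T_1+1}^TX_te_t\to_dN(0,\Omega)$ with $\Omega$ positive definite.*

*(ii) Whenever $\delta_T\to0$ and $\sqrt T\delta_T\to\infty$, there is a fit, computed from the first subsample, that always satisfies $\|\widehat F-F\|\le\delta_T$ and for which*
$$
\delta_T^{-1}(\widehat\beta-\beta)\to_Pb .
$$

Take $\delta_T=T^{-\kappa}$ with $1/4<\kappa<1/2$ and any non-constant $\psi$ allowed by ChLT. Their Assumptions 5.2–5.5 then hold, yet $\sqrt T\|\widehat\beta-\beta\|\to_P\infty$. Only their $\beta$-mixing assumption has been replaced.

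**Remark 4.1 (Buffers and Cross-Fitting).** Our learner uses one training observation, and its value at $X_t$ is the same for every choice of that observation other than $D_t$. The same bias therefore arises with any buffer and any deterministic cross-fitting scheme that evaluates a number of observations of order $T$. ∎

We next allow arbitrary procedures. Let $\mathcal M(r)$ be the class of strictly stationary series with $\rho_j\le r_j$ that satisfy Assumption 2.2 with $c=1/2$ and $X=(1,W)'$, where $W\sim U[0,1]$. Let $\vartheta$ denote the slope in (1).

A *learner* is a measurable rule that maps any $n\ge2$ observations to a fit. It is $(\delta_n)$-*accurate* for a series if $\|\widehat F-F\|\le\delta_n$ for every input of size $n$. If $\delta_n\equiv\delta$, we call it $\delta$-accurate. Requiring the guarantee for every input makes a lower bound stronger.

A *procedure* $\widetilde\vartheta_T$ is any measurable, possibly randomized, function of $D_1,\dots,D_T$ and of the entire fitted functions
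$$
\big(\widehat F_S:\ S\subset\{1,\dots,T\},\ |S|\ge2\big),
$$
where $\widehat F_S$ is trained on $(D_t)_{t\in S}$. It may use $\psi$, $r$, and $(\delta_n)$, but it has no other access to the learner.

**Theorem 4.2.** *Under Assumption 2.1, there is a constant $c_\psi>0$ such that the following hold for every positive sequence $r$.*

*(i) Let $T\ge2$, $0<\delta\le c_\psi$, and $0<\gamma<1/2$. For every procedure, there are a series in $\mathcal M(r)$ and a $\delta$-accurate learner such that*
$$
\mathrm P\big(|\widetilde\vartheta_T-\vartheta|>\gamma c_\psi\delta\big)\ge1-2\gamma .
$$

*(ii) Let $\delta_n\downarrow0$ and $\gamma_n\to0$ be positive sequences. For every sequence of procedures, there are one series in $\mathcal M(r)$ and one $(\delta_n)$-accurate learner such that*
$$
\limsup_{T\to\infty}\mathrm P\big(|\widetilde\vartheta_T-\vartheta|>\gamma_T\delta_T\big)=1 .
$$

Part (ii) shows that the obstruction does not rely on changing the data-generating process with $T$.

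**Remark 4.2 (Optimality of the Plug-In Estimator).** Regress $h(\widehat F(\cdot|X_t))$ on $X_t$, using the full-sample fit. Since $|h(\widehat F(\cdot|x))-x'\beta|\le\|\psi\|_\infty\delta_T$, the error is at most $\|\psi\|_\infty\delta_T\widehat\lambda^{-1/2}$, where $\widehat\lambda$ is the smallest eigenvalue of $T^{-1}\sum_tX_tX_t'$. If $r_j\to0$, Chebyshev's inequality shows that this is $O_P(\delta_T)$ uniformly over $\mathcal M(r)$. The minimax rate is therefore exactly $\delta_T$. With independent data, $\widehat\beta$ attains $T^{-1/2}+\delta_T^2$. ∎

Some information beyond accuracy is thus needed. One possibility is a bound on the size of the fitted model. We say that a fit *has $L_T$ bits* if it takes values in a deterministic set with at most $2^{L_T}$ elements.

**Theorem 4.3.** *Let Assumption 2.1 hold, and let $0<q<1$.*

*(i) Suppose that Assumption 2.2 holds, $\rho_j=O(q^j)$, the fit has $L_T$ bits, and $\mathrm P(\|\widehat F-F\|\le\delta_T)\to1$. Then*
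$$
\widehat\beta-\widehat\beta^o=O_P\Big(\delta_T^2+\frac{\delta_T}{\sqrt T}+\frac{\delta_TL_T}{T}\Big).
$$
*In particular, $\sqrt T(\widehat\beta-\widehat\beta^o)\to_P0$ if $\delta_T=T^{-\kappa}$ and $L_T=T^\eta$, with $\kappa>1/4$ and $\eta<1/2+\kappa$.*

*(ii) There is a series in $\mathcal M((q^j)_{j\ge1})$, in which $X_t$ is independent of $(D_u)_{u<t}$, with the following property. Whenever $1/4<\kappa<1/2$ and $\eta>1/2+\kappa$, some fit with $T^\eta$ bits and $\|\widehat F-F\|\le T^{-\kappa}$ gives $\sqrt T\|\widehat\beta-\beta\|\to_P\infty$.*

We do not settle the boundary case $\eta=1/2+\kappa$.

**Remark 4.3 (Exogeneity).** By part (ii), drawing the covariates afresh in every period does not protect the estimator. It is protected if $F(\cdot|X_t)$ is also the distribution of $Y_t$ given $X_t$ and the whole past, because the $X_tr_{t2}$ are then martingale differences. Model (1) does not impose this. ∎

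## 5. Conclusion

For weighted-average quantile regression with a non-constant weighting function of bounded variation, no positive rate of strong mixing or $\rho$-mixing can take the place of $\beta$-mixing in a theorem that assumes only the accuracy of the learner. Under these conditions, no black-box procedure improves on the worst-case rate of the plug-in estimator. A positive result needs a further restriction, either on the dynamics or on the learner.

# Appendix

In all constructions we may decrease $r$, so we assume that it is nonincreasing and that $r_j\le4^{-j}$. We use two published results; see also Bradley (2005).

**Fact 1** (Csáki and Fischer, 1963). *If the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

In particular, generating outcomes from the current state of a series and independent i.i.d. noise does not increase the coefficients $\rho_j$.

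**Fact 2** (Ibragimov, 1975). *For a strictly stationary, centered, square-integrable scalar series with $\sum_j\rho_{2^j}<\infty$, the standardized partial sums converge in distribution to $N(0,1)$, provided their variances tend to infinity.*

## A. Proof of Theorem 3.1

We begin with a single channel.

**Lemma A.1.** *Let $k\ge1$ and $k\mu\le1/2$. Let $a_t$ be fair signs and $c_t$ be Bernoulli$(\mu)$ variables, all independent. For $s=\pm1$, set $\xi_t=s$ if $c_t=1$ and $a_u=s$ for all $u$ with $0<|u-t|\le k$. Otherwise set $\xi_t=0$. Then the series $(a_t,\xi_t)$ satisfies $\rho_1\le6\sqrt{k\mu}$, and $\rho_j=0$ for $j>2k$.*

*Proof.* The second claim holds because the past and the future then involve disjoint sets of independent variables. For the first, put
$$
Z^-=\big((a_t)_{t\le0},(c_t)_{t\le-k}\big),\qquad Z^+=\big((a_t)_{t\ge1},(c_t)_{t>k}\big),
$$
and let $\xi^-=(\xi_t)_{-k<t\le0}$ and $\xi^+=(\xi_t)_{1\le t\le k}$. A function of the past has the form $f=f(Z^-,\xi^-)$, and a function of the future has the form $g=g(Z^+,\xi^+)$. Suppose that both have $L^2$ norm one. Put $f_0=f(Z^-,0)$ and $\bar f=\mathrm E[f|Z^-,Z^+]$, and define $g_0$ and $\bar g$ likewise.

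The event $E=\{c_t=1\text{ for some }-k<t\le0\}$ is independent of $(Z^-,Z^+)$ and has probability at most $k\mu$. Outside $E$ we have $f=f_0$. Hence $\|f_0\|_2\le\sqrt2$, and the conditional Cauchy–Schwarz inequality gives
$$
\|\bar f-f_0\|_2\le\sqrt{k\mu}\,\|f-f_0\|_2\le(1+\sqrt2)\sqrt{k\mu}.
$$
The same bounds hold for $g$.

Given $(Z^-,Z^+)$, the variables $f$ and $g$ depend on disjoint sets of coins, so they are conditionally independent. Also, $f_0$ and $g_0$ are independent. Therefore
$$
|\mathrm{Cov}(f,g)|=|\mathrm{Cov}(\bar f-f_0,\bar g)+\mathrm{Cov}(f_0,\bar g-g_0)|\le(1+\sqrt2)^2\sqrt{k\mu}\le6\sqrt{k\mu}.\qquad∎
$$

*Proof of Theorem 3.1.* For all $k,i\ge1$, take independent channels $(a_t^{k,i},\xi_t^{k,i})$ with parameters $k$ and $\mu_k=r_{2k}^2/(36k)$. Take i.i.d. fair signs $\varepsilon_t$ independent of the channels. Define
$$
b_t^k=\min\{i:\xi_t^{k,i}=\varepsilon_t\},\qquad Z_t=\big((a_t^{k,i})_{k,i},(b_t^k)_k\big).
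$$
The flags at date $t$ do not involve the channel signs at date $t$. Hence, given $\varepsilon_t$ and $(a_t^{k,i})_{k,i}$, the addresses $b_t^k$ are independent geometric variables with success probabilities $4^{-k}\mu_k$. They are finite almost surely, and $Z_t$ is independent of $\varepsilon_t$.

The pair $(Z_t,\varepsilon_t)$ is a function of $\varepsilon_t$ and the date-$t$ states of the channels. By Fact 1 and Lemma A.1,
$$
\rho_j\le\sup_{k:\,2k\ge j}6\sqrt{k\mu_k}=\sup_{k:\,2k\ge j}r_{2k}\le r_j .
$$

The distribution of $Z_t$ is an atomless probability on a standard Borel space. By the isomorphism theorem for such spaces, there is a Borel map $\varphi$, with a Borel inverse outside null sets, such that $X_t=\varphi(Z_t)\sim P_X$. We can thus write $a_t^{k,i}=a^{k,i}(X_t)$ and $b_t^k=b^k(X_t)$ almost surely, for Borel functions defined everywhere.

Put $\pi_k(\tilde x,x)=a^{k,b^k(x)}(\tilde x)$. By the definition of the flags,
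$$
\pi_k(X_u,X_t)=\varepsilon_t\quad\text{whenever }0<|u-t|\le k. \tag{3}
$$
Taking $\pi=\limsup_k\pi_k$ completes the proof. ∎

We will also use the bound
$$
\mathrm P\big(b^k(X_t)=b^k(X_u)\big)\le\mu_k,\qquad u\ne t. \tag{4}
$$
Indeed, equality requires the date-$u$ coin of channel $(k,b_t^k)$ to equal one, and $b_t^k$ is independent of all date-$u$ coins.

## B. Proof of Theorem 4.1

Call $\chi\in C_c^\infty(0,1)$ *admissible* if $\|\chi'\|_\infty\le1/4$. Then $\|\chi\|_\infty\le1/8$, and for $|\tau|\le1$ the map $G_\tau(u)=u+\tau\chi(u)$ is an increasing diffeomorphism of $[0,1]$. We write $d\psi$ for the distributional derivative of $\psi$ on $(0,1)$. It is a nonzero finite signed measure.

**Lemma B.1.** *(i) Under Assumptions 2.1 and 2.2, if $\|\widehat F-F\|\le\delta$, then $|r_{t1}|\le C\delta^2$ and $|r_{t2}|\le C\delta$, where $C$ depends only on $\psi$ and $c$.*

*(ii) If $\chi$ is admissible and $g$ is continuous on $[0,1]$, then, as $\tau\to0$,*
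$$
\frac1\tau\int_0^1g(u)\{\psi(G_\tau(u))-\psi(u)\}\,du\to\int g\chi\,d\psi .
$$
*The left side is bounded in absolute value by $C\|g\|_\infty$.*

*Proof.* Part (i) follows the argument of Lemma A.1 in ChLT. By linearity we may take $\psi$ increasing, and we extend it by constants outside $[0,1]$. The two integrands in (2) are bounded by $\delta O(s)$ and $O(s)$, respectively, where $O(s)=\psi(F(s|x)+\delta)-\psi(F(s|x)-\delta)$. Substituting $u=F(s|x)$ gives $\int_0^1O(s)\,ds\le2\delta(\psi(1)-\psi(0))/c$.

For (ii), Fubini's theorem shows that the left side equals
$$
\int\Big(\frac1\tau\int_{G_\tau^{-1}(v)}^vg(u)\,du\Big)d\psi(v).
$$
Since $v-G_\tau^{-1}(v)=\tau\chi(G_\tau^{-1}(v))$, the inner expression is bounded by $\|g\|_\infty$ and tends to $g(v)\chi(v)$. Dominated convergence applies. ∎

*Proof of Theorem 4.1.* Let $g_x(u)=1/f(q_{Y|X=x}(u)|x)$, which is continuous in $u$ and lies in $[c,1/c]$. The signed measure $\mathrm E[g_X(u)]\,d\psi(u)$ is nonzero. Every test function is a product of two test functions, so by polarization and rescaling there is an admissible $\chi$ with
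$$
\mathrm E\Big[\int\chi^2g_X\,d\psi\Big]\ne0. \tag{5}
$$

Take $(X_t,\varepsilon_t)$ from Theorem 3.1. Given this series, draw the $Y_t$ independently with distribution functions $G_{\varepsilon_t}(F(\cdot|X_t))$. Since $\varepsilon_t$ is a fair sign independent of $X_t$, the pair $(X_t,Y_t)$ has the required distribution. By Fact 1, the series $(X_t,\varepsilon_t,Y_t)$ satisfies $\rho_j\le r_j$.

The function $y\mapsto R(F(\cdot|x),y)$ has derivative $\psi(F(y|x))$ almost everywhere, so it is not constant. Hence $\mathrm E[e_t^2X_tX_t']$ is positive definite. Because $2\sum_jr_j\le2/3$, the long-run covariance matrix $\Omega$ exists and dominates one third of this matrix. Fact 2 and the Cramér–Wold device give (i).

For (ii), we may assume $\delta_T\le1$. Define
$$
\widehat F(s|x)=G_{\delta_T\pi(X_1,x)}\big(F(s|x)\big).
$$
Then $\|\widehat F-F\|\le\delta_T$. For $t>1$, we have $\widehat F(\cdot|X_t)=G_{\delta_T\varepsilon_t}(F(\cdot|X_t))$ almost surely. Substituting $u=F(s|X_t)$ in (2) gives
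$$
\mathrm E[r_{t2}|X_t,\varepsilon_t]=-\varepsilon_t\int_0^1\chi(u)g_{X_t}(u)\{\psi(G_{\delta_T\varepsilon_t}(u))-\psi(u)\}\,du .
$$
By Lemma B.1 and dominated convergence,
$$
\delta_T^{-1}\mathrm E[X_t(\widehat R_t-X_t'\beta)]\to m:=-\mathrm E\Big[X\int\chi^2g_X\,d\psi\Big].
$$
The first component of $m$ is nonzero by (5).

The vector $X_t(\widehat R_t-X_t'\beta)$ is a uniformly bounded function of $(X_t,\varepsilon_t,Y_t)$. Its average over the second subsample therefore has variance $O(1/T)=o(\delta_T^2)$. The sample Gram matrix converges to $\mathrm E[XX']$ for the same reason. This proves (ii) with $b=(\mathrm E[XX'])^{-1}m$. ∎

## C. Proof of Theorem 4.2

We first find a two-dimensional family of distributions in which the level sets of $h$ are curved. For admissible $\chi_1,\chi_2$ and $p\in[-1,1]^2$, put
$$
F_p(y)=y+p_1\chi_1(y)+p_2\chi_2(y),\qquad H(p)=h(F_p).
$$
The density of $F_p$ lies in $[1/2,3/2]$. The function $H$ is smooth because $F_p^{-1}(u)$ is smooth in $(p,u)$. Subscripts on $H$ and $V$ below denote partial derivatives. Writing $|\cdot|$ for the maximum norm, we have
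$$
\|F_p-F_{\tilde p}\|\le|p-\tilde p|/2. \tag{6}
$$

**Lemma C.1.** *The functions $\chi_1,\chi_2$ can be chosen so that $H_1(0)=0$, $H_2(0)\ne0$, and $H_{11}(0)\ne0$.*

*Proof.* Let $L(\chi)=\int\chi\psi\,du$ and $B(\chi,\tilde\chi)=\int\chi\tilde\chi\,d\psi$. We have $H_i(p)=-\int\chi_i\,\psi(F_p)\,dy$. Thus $H_i(0)=-L(\chi_i)$, and $H_{11}(0)=-B(\chi_1,\chi_1)$ by Lemma B.1(ii). Since $L\ne0$ and we can rescale, it suffices to find a test function $\chi$ with $L(\chi)=0$ and $B(\chi,\chi)\ne0$.

Suppose that there is none. Choose a test function $\chi_0$ with $L(\chi_0)=1$ whose support avoids an open interval $I$ that meets the support of $d\psi$. For $\chi$ supported in $I$, apply the supposition to $\chi-L(\chi)\chi_0$ and polarize. This gives
$$
B(\chi,\tilde\chi)=-B(\chi_0,\chi_0)L(\chi)L(\tilde\chi)
$$
for all $\chi,\tilde\chi$ supported in $I$.

The left side is not identically zero. Hence $B(\chi_0,\chi_0)\ne0$, and $\psi$ is not almost everywhere zero on $I$. We can then choose $\chi,\tilde\chi$ with disjoint supports in $I$ and $L(\chi)L(\tilde\chi)\ne0$. For this pair the left side vanishes and the right side does not, a contradiction. ∎

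By the implicit function theorem, there are $c_0\in(0,1/8]$, constants $c_1,C_1>0$, and a smooth function $V$ on $[-4c_0,4c_0]^2$ such that
$$
H(z,V(z,\theta))=H(0)+\theta,\qquad |V|\le\tfrac12,\quad|V_z|\le1,\quad|V_\theta|\le C_1,\quad|V_{zz}|\ge c_1 .
$$
Here we used $V_z(0,0)=0$ and $V_{zz}(0,0)=-H_{11}(0)/H_2(0)$.

Take $(W_t,\varepsilon_t)$ from Theorem 3.1 with $W_t\sim U[0,1]$. A *specification* is a triple $\omega=(z,\vartheta,\nu)$, where $\vartheta\in\mathbb R$ and $z:[0,1]\to\mathbb R$ and $\nu:[0,1]\to\mathbb R^2$ are Borel. Let $\|\omega\|=\max(\sup|z|,|\vartheta|,\sup|\nu|)$. For $\|\omega\|\le4c_0$, put
$$
p_\omega(w)=\big(z(w),V(z(w),\vartheta w)\big).
$$
Let $\mathrm P_\omega$ be the law under which, given $(W_t,\varepsilon_t)_t$, the outcomes are independent with distribution functions $F_{p_\omega(W_t)+\varepsilon_t\nu(W_t)}$.

Since $F_p$ is affine in $p$, the distribution of $Y_t$ given $W_t=w$ is $F_{p_\omega(w)}$. Its weighted-average quantile is $H(0)+\vartheta w$. Hence $\mathrm P_\omega\in\mathcal M(r)$, with slope $\vartheta$.

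**Lemma C.2.** *There is $c_2\in(0,1]$, depending only on $\psi$, with the following property. Let $\|\omega\|\le c_0$, $0<\delta\le\lambda\le c_0$, $T\ge2$, and $\gamma>0$. For every procedure, there are a specification $\omega^*=(z^*,\vartheta^*,\nu^*)$ with $\|\omega^*-\omega\|\le3\lambda$ and a learner that is $(\delta/2)$-accurate for $\mathrm P_{\omega^*}$ such that*
$$
\mathrm P_{\omega^*}\big(|\widetilde\vartheta_T-\vartheta^*|\le\gamma c_2\lambda\delta\big)\le2\gamma .
$$

*Proof.* Choose $c_2\in(0,1]$ so that $C_1c_2\le1/4$ and $8C_1c_2/c_1\le1/4$. For $v\in[-1,1]$, put $\vartheta_v=\vartheta+vc_2\lambda\delta$.

*Step 1: points on different level curves with the same average.* Let $J=\lceil4\lambda/\delta\rceil$, so that $4\le J\le5\lambda/\delta$. Let $\zeta_j=(2j-J-1)/J$ for $1\le j\le J$. These points lie in $[-1,1]$, have mean zero, and have mean square at least $1/4$. Fix $w$, write $z=z(w)$, and define
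$$
\bar V(\ell,v)=\frac1J\sum_{j=1}^JV(z+\ell\zeta_j,\vartheta_vw).
$$
For $\ell\in[\lambda/2,3\lambda/2]$, the derivative
$$
\partial_\ell\bar V=\frac1J\sum_j\zeta_j\{V_z(z+\ell\zeta_j,\vartheta_vw)-V_z(z,\vartheta_vw)\}
$$
has constant sign and absolute value at least $c_1\lambda/8$. Also, $|\bar V(\lambda,v)-\bar V(\lambda,0)|\le C_1c_2\lambda\delta$. There is therefore a unique $\ell_v$ with $|\ell_v-\lambda|\le\delta/4$ and $\bar V(\ell_v,v)=\bar V(\lambda,0)$. It is measurable in $(v,w)$. Put
$$
p_j^v=\big(z+\ell_v\zeta_j,\ V(z+\ell_v\zeta_j,\vartheta_vw)\big).
$$
Then
$$
\sum_jp_j^v=\sum_jp_j^0,\qquad|p_j^v-p_j^0|\le\delta/2,\qquad|p_{j+1}^0-p_j^0|\le\delta/2. \tag{7}
$$
The partial sums $S_j^v=\sum_{i\le j}(p_i^v-p_i^0)$ satisfy $S_0^v=S_J^v=0$ and $|S_j^v|\le J\delta/4\le5\lambda/4$. All these quantities are functions of $w$.

*Step 2: the series and the learner.* Choose $k\ge T$ with $T^2\mu_k\le\gamma$. Attach to each address $i\ge1$ an index $j_i\in\{1,\dots,J\}$ and a sign $s_i$. For $w$ with $b^k(w)=i$, define
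$$
z^*(w)=z(w)+\ell_v(w)\zeta_{j_i},\qquad\vartheta^*=\vartheta_v,\qquad\nu^*(w)=\nu(w)+s_i\{S^v_{j_i}(w)+S^v_{j_i-1}(w)\}.
$$
Then $\|\omega^*-\omega\|\le3\lambda$ and $p_{\omega^*}(w)=p^v_{j_i}(w)$.

To compute its fit at such a $w$, the learner selects the covariate $\widetilde W$ of its first training observation if $b^k(\widetilde W)\ne i$, and that of its second otherwise. It sets
$$
M=s_i\pi_k(\widetilde W,w),\qquad\hat\jmath=j_i+(M-1)/2,
$$
and reports $F_p$ with $p=p^0_{\max(\hat\jmath,1)}(w)$. Since $\hat\jmath\in\{j_i-1,j_i\}$, (6) and (7) show that the learner is $(\delta/2)$-accurate. It does not depend on $v$.

*Step 3: the information available to the procedure.* Draw $v$ and all the $j_i$ and $s_i$ independently and uniformly. By (4), the addresses $i_t=b^k(W_t)$, $1\le t\le T$, are distinct with probability at least $1-\gamma$. Condition on a realization of $(W_t,\varepsilon_t)_t$ for which they are distinct, and on $(j_i,s_i)$ for all other addresses.

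Put $M_t=s_{i_t}\varepsilon_t$ and $\hat\jmath_t=j_{i_t}+(M_t-1)/2$. At any $w$ with address $i_t$, every fit $\widehat F_S$ selects some $W_u$ with $u\ne t$. By (3), it therefore uses the index $\hat\jmath_t$. At all other $w$, the fits are determined by the conditioning. Thus the entire input of the procedure is a function of $(\hat\jmath_t,Y_t)_{t\le T}$, and this function does not involve $v$.

Given $v$, these pairs are independent across $t$, and $(j_{i_t},M_t)$ is uniformly distributed. On $\{(j_{i_t},M_t)=(j,M)\}$, the distribution of $Y_t$ has parameter
$$
\varepsilon_t\nu+p_j^v+M(S_j^v+S_{j-1}^v)=\varepsilon_t\nu+p_j^0+2MS^v_{\hat\jmath_t},
$$
with all functions evaluated at $W_t$.

A value $\hat\jmath_t=j\in\{1,\dots,J-1\}$ arises from $(j,+1)$ and $(j+1,-1)$, which are equally likely. Because $F_p$ is affine in $p$, the terms $\pm2S_j^v$ cancel in the mixture. For $\hat\jmath_t\in\{0,J\}$, the partial sum is zero. Hence the distribution of $(\hat\jmath_t,Y_t)$ does not depend on $v$.

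It follows that $\widetilde\vartheta_T$ is conditionally independent of $v$. The conditional probability that $|\widetilde\vartheta_T-\vartheta_v|\le\gamma c_2\lambda\delta$ is thus at most $\gamma$, and the unconditional probability is at most $2\gamma$. Some fixed choice of $v$ and $(j_i,s_i)_i$ satisfies the same bound. ∎

*Proof of Theorem 4.2.* Part (i) follows from Lemma C.2 with $\omega=0$, $\lambda=c_0$, and $c_\psi=c_2c_0$.

For (ii), start from $\omega_0=0$, $n_0=1$, and $\epsilon_0=c_0$. At stage $l\ge1$, suppose that the learner has been defined for inputs of size at most $n_{l-1}$. Let $3\lambda_l=2^{-l}\min(\epsilon_0,\dots,\epsilon_{l-1})$, and choose $n_l>n_{l-1}$ such that
$$
\delta_{n_l}\le\lambda_l,\qquad\gamma_{n_l}\le c_2\lambda_l/(2l).
$$
The fits on subsets of size at most $n_{l-1}$ are already fixed functions of the sample. Substituting these functions into $\widetilde\vartheta_{n_l}$ gives another procedure. Apply Lemma C.2 to it with $(\omega,\delta,\lambda,T,\gamma)=(\omega_{l-1},\delta_{n_l},\lambda_l,n_l,1/l)$. Call the resulting specification $\omega_l$, and use the resulting learner for input sizes in $(n_{l-1},n_l]$. Note that $\|\omega_l\|\le\sum_{i\le l}3\lambda_i\le c_0$.

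Next choose $\epsilon_l\in(0,c_0]$ so small that moving $\omega_l$ by at most $\epsilon_l$ changes:

- $p_{\omega_l}$ by at most $\delta_{n_l}$ uniformly;
- the slope by at most $c_2\lambda_l\delta_{n_l}/(2l)$;
- the law of $(D_1,\dots,D_{n_l})$ by at most $1/l$ in total variation.

The last requirement can be met because the outcomes are conditionally independent, with densities that are uniformly Lipschitz in $\omega$.

The $\omega_l$ converge to a specification $\omega_\infty$ with $\|\omega_\infty-\omega_l\|\le\epsilon_l$. By (6), on inputs of size $n\in(n_{l-1},n_l]$ the learner has error at most $\delta_{n_l}\le\delta_n$ for $\mathrm P_{\omega_\infty}$. With the learner fixed, the procedure is a possibly randomized function of the sample alone. Consequently,
$$
\mathrm P_{\omega_\infty}\big(|\widetilde\vartheta_{n_l}-\vartheta|>\gamma_{n_l}\delta_{n_l}\big)\ge1-3/l .\qquad∎
$$

## D. Proof of Theorem 4.3

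*Proof of part (i).* Let $g=\lceil C_2(L_T+\log T)\rceil$ and $\mathcal G=\sigma(D_t:t\ge T_1+g)$. For each possible value $G$ of the fit,
$$
\big\|\mathrm P(\widehat F=G|\mathcal G)-\mathrm P(\widehat F=G)\big\|_2\le\rho_g\,\mathrm P(\widehat F=G)^{1/2}.
$$
Sum over $G$ and apply the Cauchy–Schwarz inequality. The joint law of $\widehat F$ and $(D_t)_{t\ge T_1+g}$ is then within $\rho_g2^{L_T/2}$ of the product law in total variation. This tends to zero if $C_2$ is large.

On $\{\|\widehat F-F\|\le\delta_T\}$, Lemma B.1 bounds $\|\sum_tX_tr_{t1}\|$ by $CT\delta_T^2$. It also bounds the contribution of the dates $t<T_1+g$ to $\sum_tX_tr_{t2}$ by $Cg\delta_T$.

Under the product law, and given such a fit, the remaining sum has mean zero. Its variance is $O(T\delta_T^2)$ because $\sum_j\rho_j<\infty$. It is therefore $O_P(\sqrt T\delta_T)$ under the true law as well. Dividing by $T_2$ and using the convergence of the Gram matrix proves the claim. ∎

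For part (ii), we may assume $q\le1/4$. Partition $[0,1]$, up to a null set, into intervals $A_k$ and $B_k$, $k\ge1$, of lengths $2^{-k-1}$ and $1/(2k(k+1))$. Put
$$
N_k=k2^k,\qquad m_k=2N_k+\lceil2N_k\log_2(1/q)\rceil .
$$
Divide each of $A_k$ and $B_k$ into $2^{m_k}$ equal parts, labeled by the vectors of $\mathbb F_2^{m_k}$. Let the $W_t$ be i.i.d. uniform, and let $v_t$ be the label of $W_t$. If $W_u\in A_k$, call $v_u$ a *key* of level $k$.

Suppose that $W_t\in B_k$, and let $u<t$ be the date of the latest key of level $k$. Call $t$ a *reading* of this key if $t-u\le N_k$ and
$$
v_t\notin\mathrm{span}\{v_s:u<s<t,\ W_s\in B_k\}.
$$
At a reading, set $\sigma_t=(-1)^{\langle v_u,v_t\rangle}$. At every other date, let $\sigma_t$ be a fresh fair sign. Finally, draw $Y_t$ from $F_{(\sigma_t,0)}$ using fresh noise, with $F_p$ as in Lemma C.1. The series is strictly stationary, and $W_t$ is independent of its past.

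Let $\mathcal S$ record which interval $A_k$ or $B_k$ contains each $W_t$, and the exact value of $W_t$ whenever it lies in some $B_k$. Given $\mathcal S$, the keys are independent and uniform, and the readings of each key use linearly independent vectors. Hence the $\sigma_t$ are i.i.d. fair signs given $\mathcal S$. Since $\sigma_t$ is fresh when $W_t$ lies in some $A_k$, the outcome $Y_t$ is uniform and independent of $W_t$. Thus Assumption 2.2 holds with $\beta=(H(0),0)'$.

**Lemma D.1.** *This series satisfies $\rho_j\le q^j$.*

*Proof.* Let $g$ be a centered, square-integrable function of $(D_t)_{t\ge j}$. Let $\iota$ collect all covariates, fresh signs, and noise at positive dates. Let $\mathcal P$ record the signs $\sigma_t$, $t\le0$, and the part of $\mathcal S$ that concerns dates $t\le0$.

Let $K_k$ be the latest key of level $k$ at date $0$, and let $\Gamma_k$ be the span of the labels of its readings up to that date. Then $|\Gamma_k|\le2^{N_k}$. Given $\mathcal P$, the $K_k$ are independent and uniform on cosets of $\Gamma_k^\perp$, and $g$ is a function of $K=(K_k)_k$ and $\iota$. The conditional expectation of $g$ given all variables up to date $0$ is $\mathrm E_\iota g$, the average over $\iota$ alone.

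Given $\mathcal P$ and $\iota$, the future readings of the keys $K_k$ yield independent fair signs. Replacing them by fresh signs therefore leaves the law of $(D_t)_{t\ge1}$ given $\mathcal P$ unchanged. After this replacement, the law does not involve $\mathcal P$. Hence $\mathrm E[g|\mathcal P]=0$.

Now condition on $\mathcal P$, and translate $K$ so that it is uniform on the compact group $\prod_k\Gamma_k^\perp$. The characters of this group are indexed by $y\in\bigoplus_k\mathbb F_2^{m_k}/\Gamma_k$. Write $\hat g(y,\iota)$ for the Fourier coefficients of $g$. We have just shown that $\mathrm E_\iota\hat g(0,\iota)=0$. Let
$$
\Lambda_k=\mathrm{span}\{v_t:j\le t\le N_k,\ W_t\in B_k\}.
$$
The function $g$ depends on $K_k$ only through inner products with vectors in $\Lambda_k$. Thus $\hat g(y,\iota)=0$ unless $y_k\in(\Lambda_k+\Gamma_k)/\Gamma_k$ for every $k$.

If $y_k\ne0$, this event is impossible when $N_k<j$. Otherwise, a union bound over nonempty subset sums of the labels bounds its probability by
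$$
2^{N_k}|\Gamma_k|2^{-m_k}\le q^{2N_k}\le q^{2j}.
$$
The Cauchy–Schwarz inequality and Parseval's identity now give
$$
\mathrm E\big[(\mathrm E_\iota g)^2\big|\mathcal P\big]=\sum_{y\ne0}|\mathrm E_\iota\hat g(y,\iota)|^2\le q^{2j}\sum_y\mathrm E_\iota|\hat g(y,\iota)|^2=q^{2j}\,\mathrm E[g^2|\mathcal P].
$$
Taking expectations proves the lemma. ∎

*Proof of part (ii).* Choose $\eta'$ with $1/2+\kappa<\eta'<\min(\eta,1)$. Put $k=\lfloor\eta'\log_2T\rfloor$ and $\delta=T^{-\kappa}$. Let $\widehat K$ be the last key of level $k$ in the first subsample, or zero if there is none. Set $\hat\sigma(w)=(-1)^{\langle\widehat K,v\rangle}$ if $w\in B_k$ has label $v$, and $\hat\sigma(w)=0$ if $w\notin B_k$. Define
$$
\widehat F(\cdot|w)=F_{(\delta\hat\sigma(w),0)} .
$$
This fit has error at most $\delta$. It has $m_k=O(T^{\eta'}\log T)$ bits, which is at most $T^\eta$ for large $T$. For the finitely many remaining $T$, use $\widehat F=F$.

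Given all covariates and signs, the $r_{t2}$ are independent and bounded, with means
$$
\sigma_t\{H_1(\delta\hat\sigma(W_t),0)-H_1(0)\}=H_{11}(0)\,\delta\,\sigma_t\hat\sigma(W_t)+O(\delta^2).
$$
Let $Q$ be the number of readings of the selected key in the second subsample. At these dates, $\sigma_t\hat\sigma(W_t)=1$. Given $\mathcal S$ and $\widehat K$, the signs at all other dates are independent and fair. Hence $\sum_{t=T_1+1}^T\sigma_t\hat\sigma(W_t)=Q+O_P(\sqrt T)$.

Let $\bar X$ be the mean of $X_t$ over the second subsample. The normal equation for the intercept, Lemmas B.1 and D.1, and $\delta^2=o(T^{-1/2})$ give
$$
\bar X'(\widehat\beta-\beta)=\frac1{T_2}\sum_{t=T_1+1}^T(e_t+r_{t1}+r_{t2})=H_{11}(0)\frac{\delta Q}{T_2}+O_P(T^{-1/2}). \tag{8}
$$

It remains to bound $Q$ from below. We have $N_k=o(T)$, and each of the following events has probability tending to one:

- A key of level $k$ appears in $(T_1-N_k/2,T_1]$. The failure probability is at most $e^{-k/4}$.
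- No such key appears in $(T_1,T_1+2^k/k]$. The failure probability is at most $1/(2k)$.
- The latter interval contains at least $2^k/(8k^3)$ visits to $B_k$, by Chebyshev's inequality.
- The labels of all visits to $B_k$ in $(T_1-N_k/2,T_1+N_k/2]$ are linearly independent. The failure probability is at most $2^{N_k-m_k}$.

On their intersection, $Q\ge2^k/(8k^3)$. The leading term in (8) then has absolute value at least a constant multiple of $T^{\eta'-1-\kappa}/\log^3T$, which is of larger order than $T^{-1/2}$. Since $\|\bar X\|\le\sqrt2$, we conclude that $\sqrt T\|\widehat\beta-\beta\|\to_P\infty$. ∎
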